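\documentclass[letterpaper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Uniform-in-Time Diffusion Approximation for Stochastic Gradient Descent Algorithms with Nonsmooth Losses}
\author{Claude}
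\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for the diffusion approximation of stochastic gradient descent (SGD) rely on smoothness of the loss. For hinge losses, $\ell^1$ penalties and ReLU networks the gradient jumps, so the drift and the covariance of the approximating diffusion are discontinuous exactly where the iterates accumulate. We prove that the approximation survives. Under a constant rank condition on the normals to the kinks, mini-batch SGD with step size $\eta$ can be coupled with the diffusion so that the two trajectories differ by $\mathcal{O}(\eta\log(1/\eta))$, far less than the size $\sqrt\eta$ of the noise. The bound is uniform in time for strongly convex objectives with convex sample losses, including all ridge-regularized linear models with convex Lipschitz losses. For nonconvex objectives it holds for exponentially long times along trajectories that cross concave kinks transversally and converge to a nondegenerate, possibly nonsmooth, minimum. The pathwise rate is optimal. The rank condition cannot be removed: for a strongly convex maximum of three quadratics, the diffusion predicts the wrong variance at leading order.
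\end{abstract}

\section{Introduction}

Stochastic gradient descent with a constant step size $\eta$ is often studied through the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\dd Y=-\nabla f(Y)\,\dd t+\sqrt{\eta\Sigma(Y)}\,\dd\widetilde W,
\end{equation}
where $f$ is the objective, $\Sigma$ is the covariance of the stochastic gradient and $\widetilde W$ is a standard Brownian motion. This \emph{diffusion approximation} was first justified on finite time intervals \cite{LTE,HLLL}. Feng, Gao, Li, Liu and Lu \cite{FGLLL} reached the infinite horizon near a strongly convex minimum, by truncating an expansion of the Kolmogorov equation for losses of class $C^7$. Li and Wang \cite{LW} then obtained a uniform-in-time bound for the SDE itself. Pathwise and Wasserstein comparisons can be found in \cite{FDD,CYBJ,KW}. All of these results need at least a locally Lipschitz gradient.

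Support vector machines, quantile regression, the lasso and ReLU networks do not have one. Their kinks cannot be dismissed as a null set, because minimizers commonly lie on kinks and the iterates slide along them. The iterates then occupy a layer of width $\mathcal O(\eta)$, which is the length of a single step. No central limit theorem operates inside this layer, and both coefficients of \eqref{eq:sde} jump across it. This paper asks whether \eqref{eq:sde} nevertheless describes SGD, and for how long.

We work with an empirical loss
\[
f=p\sum_{i=1}^N f_i,\qquad p=\frac1N,
\]
where the $f_i:\R^d\to\R$ are locally Lipschitz, with Clarke subdifferentials $\partial f_i$. The algorithm is
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\eta\sum_{i=1}^N w_{n,i}\,G_{n,i},\qquad G_{n,i}\in\partial f_i(X_n).
\end{equation}
Here $G_{n,i}$ is a Borel function of $X_n$, and the weight vectors $w_n$ are i.i.d. For a mini-batch, drawn with or without replacement, $w_{n,i}$ is the fraction of the batch taken up by sample $i$. We write $X(t)$ for the piecewise linear path with $X(n\eta)=X_n$.

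For nonsmooth losses, \eqref{eq:sgd} is known to approach a differential inclusion as $\eta\to0$ \cite{BHS,BiHS}, but this limit discards the noise. Davis, Drusvyatskiy and Jiang \cite{DDJ} prove asymptotic normality for decreasing step sizes, at a solution with an active manifold. Zhang, Huo, Chen and Xie \cite{ZHCX} find the steady-state limit for constant step sizes when the mean update is nonsmooth but contractive, hence continuous. Bounds for nonsmooth Langevin algorithms \cite{DMM} concern injected Gaussian noise at a fixed temperature. We know of no earlier bound below the noise level $\sqrt\eta$ for the distance between \eqref{eq:sgd} and \eqref{eq:sde} when $\nabla f$ and $\Sigma$ are discontinuous, even on a finite time interval.

\subsection{Main Contribution: Long-Time Pathwise Approximation without Smoothness}

Our structural condition is that the unbounded part of each Hessian $\nabla^2f_i$ is a nonnegative combination of finitely many matrices $a_k(x)\otimes a_k(x)$, and that each subfamily of the vectors $a_k(x)$ has locally constant rank. The $a_k$ are the normals to the kinks. For linear models they are constant, so the condition holds for every data set and every convex loss. Concave kinks are allowed where the dynamics crosses them transversally.

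Under this condition we construct a coupling for which, with high probability,
\begin{equation}\label{eq:informal}
|X(t)-Y(t)|\le C\eta\log(1/\eta).
\end{equation}
Theorem~\ref{thm:finite} proves this on finite time intervals, without convexity of $f$. Theorem~\ref{thm:main} makes $C$ independent of $t$, for all $t$ in the strongly convex case and for $t\le e^{c/\eta}$ along trajectories converging to a nondegenerate local minimum. The noise may be degenerate, and \eqref{eq:sde} need not have a unique solution. Any number of convex kinks may meet, with linearly dependent normals, and the trajectory may enter or leave them tangentially.

Two examples mark the limits of the theory. In the first, no coupling improves on the rate \eqref{eq:informal} over a unit time interval. Moreover the means of $X$ and $Y$ differ by order $\eta$, so the second order weak accuracy of \cite{FGLLL,LW} does not carry over to \eqref{eq:sde} at a kink. In the second, the rank condition fails at the minimizer and the error is of order $\sqrt\eta$. There the diffusion has the same order of accuracy as the noiseless gradient flow.

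\subsection{Sketch of the Main Approach}

Writing the mini-batch noise through weights, as in \cite{Wu}, puts both processes in the form
\begin{equation}\label{eq:driven}
\dd V=-\sum_{i=1}^N G_i(t)\,\dd A_i(t),
\end{equation}
where $G_i(t)$ is a subgradient of $f_i$ at or near $V(t)$. The \emph{driver} $A$ is a random walk for SGD and a Brownian motion with drift for the SDE. The Koml\'os--Major--Tusn\'ady theorem \cite{KMT,Zaitsev} couples the drivers to within $\rho\approx\eta\log(1/\eta)$. Kurtz \cite{Kurtz} used this idea for Markov chains with Lipschitz rates, and Prodhomme \cite{Prodhomme} used it over long times near a stable equilibrium. Averaging either driver over times of order $\rho$ gives a path $U$ whose slopes are all positive. We compare both $X$ and $Y$ with the subgradient flow $y$ driven by $U$. There are two obstacles.

First, the usual estimate of $|V-y|^2$ loses $\eta^2$ in every step spent on a kink, and yields only $|V-y|\lesssim\sqrt\eta$. We use instead a norm, varying with position, that ignores motion along $a_k$ whenever the two paths are close in the direction $a_k$. Norms of this kind were introduced by Dupuis and Ishii \cite{DI} for reflection in polyhedra. A related stability theorem, for additive perturbations of piecewise constant subgradient fields, is due to Sharifnassab, Tsitsiklis and Golestani \cite{STG}.

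Second, our perturbation is not additive. It is multiplied by $G_i(t)$, which can jump at every step, so integration by parts is of no use. The coupling also anticipates the future, so It\^o calculus does not apply to $V-y$. Lemma~\ref{lem:int} replaces both tools with a one-sided inequality. We slice the integrand into level sets. Each visit to a level set costs $\mathcal O(\rho)$, and the separation of the two paths produces a gain that pays for it.

\subsection{Outline}

Section~\ref{sec:main} states the results and derives the approximation theorems from a tracking estimate. Section~\ref{sec:ex} presents the two examples, and Section~\ref{sec:concl} lists open questions. The appendices contain the proofs of the lemmas, the proof of the tracking estimate and the computations for the examples.

\section{Main Results}\label{sec:main}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
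Each $f_i$ is locally Lipschitz, and $|G|\le K(1+|x|)$ for all $x$ and all $G\in\partial f_i(x)$. The $w_n$ are i.i.d.\ probability vectors with $\E w_{n,i}=p$. Their covariance matrix is denoted by $Q$.
\end{assumption}

For the local results below, the growth bound can be arranged by changing the losses outside a large ball. Since \eqref{eq:sde} has discontinuous coefficients, we use a broad notion of solution.

\begin{definition}\label{def:Y}
Let $W$ be a Brownian motion in $\R^N$ with covariance $Q$, on some filtered probability space. A \emph{diffusion approximation} is a continuous adapted process $Y$ such that
\begin{equation}\label{eq:Y}
\dd Y=-\sum_{i=1}^NG_i(t)\big(p\,\dd t+\sqrt\eta\,\dd W_i\big),\qquad
G_i(t)\in\conv\bigcup_{|x-Y(t)|\le\eta}\partial f_i(x),
\end{equation}
with progressively measurable $G_i$.
\end{definition}

If $\nabla f_i$ denotes a Borel selection of $\partial f_i$, then $\Sigma=\sum_{i,j}Q_{ij}\nabla f_i\otimes\nabla f_j$. By martingale representation, every weak solution of \eqref{eq:sde} is therefore a diffusion approximation. The same is true of the SDE for the losses mollified at any scale at most $\eta$, so diffusion approximations always exist. Our bounds hold for all of them with the same constants.

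\begin{definition}\label{def:reg}
A point $x_*$ is \emph{regular} if there are an open ball $O$ centered at $x_*$, Lipschitz vector fields $a_1,\dots,a_m$ on $O$, and a set $S$, either empty or of the form $\{g=0\}$ with $g\in C^2(O)$, such that:
\begin{enumerate}[(1)]
\item on $O\setminus S$, in the sense of distributions,
\begin{equation}\label{eq:hess}
\nabla^2f_i=\Lambda_i+\sum_{k=1}^m(a_k\otimes a_k)\,\mu_{ik},\qquad i=1,\dots,N,
\end{equation}
with bounded matrix functions $\Lambda_i$ and nonnegative Radon measures $\mu_{ik}$;
\item every subfamily of $a_1(x),\dots,a_m(x)$ has rank independent of $x\in O$;
\item if $S\ne\emptyset$, then $\nabla g(x_*)\cdot G<0$ for all $G\in p\sum_i\partial f_i(x_*)$.
\end{enumerate}
\end{definition}

The regular points form an open set. When $S=\emptyset$, each $f_i$ is weakly convex on $O$, meaning that it becomes convex after adding a multiple of $|x|^2$. The main cases are the following, and terms with locally Lipschitz gradient may be added in each.

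\begin{itemize}
\item \emph{Linear models.} Suppose $f_i(x)=\sum_k\ell_{ik}(a_k\cdot x)$ with arbitrary convex $\ell_{ik}:\R\to\R$, or that $f_i$ is a maximum of finitely many affine functions. Then \eqref{eq:hess} holds with constant $a_k$, so every point is regular. This covers hinge, multiclass hinge, absolute and quantile losses, with $\ell^1$ or $\ell^\infty$ penalties.
\item \emph{Smooth models with nonsmooth losses.} Suppose $f_i=\ell_i\circ g_i$ with $\ell_i$ convex and $g_i\in C^2$. A point is regular if the $\nabla g_i$ are linearly independent there. Only the indices for which $\ell_i'$ is not Lipschitz near the current value of $g_i$ need be counted.
\item \emph{Two-layer ReLU networks.} Suppose $f_i=\ell_i\big(\sum_jc_j(\omega_j\cdot b_i)_+\big)$, with $\ell_i\in C^2$, inputs $b_i\neq0$ and parameters $x=(c_j,\omega_j)_j$. The kinks lie on the hyperplanes $\omega_j\cdot b_i=0$, and such a kink is convex where $\ell_i'c_j>0$. A point is regular if this inequality holds for all kinks through it, with at most one exception, whose hyperplane must satisfy (3).
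\end{itemize}

Constants $c,C>0$ may depend on the losses, on the law of $w_0$, and on the compact sets and horizons that are fixed in a statement. They never depend on $\eta$, which is always small enough, or on the choice of subgradients.

\subsection{Weighted Gradient Flows}\label{sec:flows}

Let $A^X$ be the piecewise linear path from $0$ with slope $w_n$ on $[n\eta,(n+1)\eta)$, and let $A^Y_i(t)=pt+\sqrt\eta\,W_i(t)$. Then $X$ and $Y$ satisfy \eqref{eq:driven} with these drivers, where for $X$ we put $G_i(t)=G_{n,i}$ on $[n\eta,(n+1)\eta)$.

We couple the drivers by Zaitsev's theorem \cite{Zaitsev}, in the following form. If $\zeta_j$ are bounded, centered, i.i.d.\ random vectors, there is a constant $C$ such that for every $M\ge2$ they can be coupled with i.i.d.\ centered Gaussian vectors $\zeta'_j$ of the same covariance so that
\begin{equation}\label{eq:kmt}
\PP\Big(\max_{n\le M}\Big|\sum_{j\le n}(\zeta_j-\zeta_j')\Big|>C(\log M+u)\Big)\le e^{-u},\qquad u\ge0.
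\end{equation}
A singular covariance is handled by restricting to its range. Divide time into \emph{windows} of $M=\lceil1/\eta\rceil$ steps, so that each has length between $1$ and $2$. Independently on each window, use \eqref{eq:kmt} to couple $w_n-\E w_n$ with $\eta^{-1/2}(W((n+1)\eta)-W(n\eta))$. Given any diffusion approximation $Y$, enlarge its probability space and draw the weights from their conditional law given these increments of $W$. This is the coupling used from now on. Martingale arguments will be applied to $X$ and to $Y$ separately, each in its own filtration.

Fix an integer $T$, and let $I$ be a union of at most $T$ consecutive windows. An event depending on $\rho>0$ is called \emph{likely} if its complement has probability at most
\[
C\eta^{-C}e^{-c\rho/\eta},
\]
uniformly in the position of $I$. This says nothing when $\rho=\mathcal O(\eta)$, so we may always assume $\rho\ge\eta$.

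Fix $\kappa\in(0,1/2)$. A continuous piecewise linear path $U:I\to\R^N$ is \emph{admissible} if $|\dot U_i-p|\le\kappa p$ for all $i$. It is \emph{$\rho$-close} to $A$ if every increment of every $U_i-A_i$ within $I$ has absolute value at most $\rho$. A \emph{flow} of $U$ is an absolutely continuous path $y$ with
\[
\dot y=-\sum_i\dot U_i(t)\,G_i'(t)\quad\text{a.e.},\qquad G_i'(t)\in\partial f_i(y(t)),
\]
for Borel functions $G_i'$. Flows exist from every initial point, since the right side is upper semicontinuous with compact convex values and linear growth \cite{Filippov}. A flow of $U_i(t)=pt$ is a \emph{gradient flow}.

The next three lemmas are proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:driver}
For $\rho\le c$, it is likely that some admissible $U$ is $\rho$-close to both $A^X$ and $A^Y$.
\end{lemma}

\begin{lemma}\label{lem:norm}
Let $x_*$ be regular. After shrinking $O$, there are $\theta\in(0,1/5)$ and a finite set $\cV$ of bounded Lipschitz vector fields on $\R^d$ with the following properties. The function
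\[
\|z\|_y:=\max_{v\in\cV}v(y)\cdot z
\]
satisfies $c|z|\le\|z\|_y\le C|z|$ for $y\in O$. Moreover, suppose that $x\ne y$ lie in $O$, that the segment $[x,y]$ misses $S$, and that $v\in\cV$ satisfies $v(y)\cdot(x-y)\ge(1-2\theta)\|x-y\|_y$. Then for every $i$,
\begin{equation}\label{eq:mono}
v(x)\cdot G\ge v(y)\cdot G'-C|x-y|\qquad\text{for all }G\in\partial f_i(x),\ G'\in\partial f_i(y).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:int}
Let $A$ be $A^X$ or $A^Y$, and fix $i$. Let $H$ be a measurable process with $|H|\le L$, progressively measurable if $A=A^Y$. Put $\tau=4\rho/p$. The following is likely. For every $[s,t]\subset I$, every admissible $U$ that is $\rho$-close to $A$, and every Borel function $h:[s,t]\to[-L,L]$ such that
\begin{equation}\label{eq:dom}
h(r)\le H(r')\qquad\text{whenever }r,r'\in[s,t]\text{ and }|r-r'|\le\tau,
\end{equation}
one has
\[
\int_s^tH\,\dd A_i\ge\int_s^th\,\dd U_i-C\rho.
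\]
\end{lemma}

In Lemma~\ref{lem:int} neither integrand needs any regularity, and $s,t,U,h$ may depend on the whole sample path. Lemmas~\ref{lem:norm} and~\ref{lem:int} lead to our main technical estimate, which is proved in Appendix~\ref{app:track}.

\begin{theorem}\label{thm:track}
Let $\cK$ be a compact set of regular points, let $\kappa$ be small enough depending on $\cK$, and let $V$ be $X$ or $Y$. For $\rho\le c$ the following is likely. Let $U$ be any admissible path that is $\rho$-close to the driver of $V$, let $[t_0,t_1]\subset I$, and let $y$ be any flow of $U$ with $y(t_0)=V(t_0)$. If one of the paths $V,y$ stays in $\cK$ on $[t_0,t_1]$, then
\[
\sup_{t_0\le t\le t_1}|V(t)-y(t)|\le C\rho .
\]
\end{theorem}

\subsection{Dynamics of SGD on Finite and Infinite Horizons}

From now on $X_0=Y(0)=x$.

\begin{theorem}\label{thm:finite}
Let $\cK$ be a compact set of regular points containing $x$, let $T$ be a positive integer, and let $t_\cK$ be the exit time of $X$ from $\cK$. For $0\le u\le c/\eta$,
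\[
\PP\Big(\sup_{t\le \min(T,t_\cK)}|X(t)-Y(t)|>C\eta\big(\log(1/\eta)+u\big)\Big)\le e^{-u}.
\]
\end{theorem}

\begin{proof}
Let $\cK_1$ be a compact neighborhood of $\cK$ consisting of regular points. Take $\rho=C\eta(\log(1/\eta)+u)$ with $C$ large. Outside an event of probability $e^{-u}$, the conclusion of Lemma~\ref{lem:driver} holds on the first $T$ windows, and so does that of Theorem~\ref{thm:track} for $\cK_1$ and both processes. Let $y$ be a flow from $x$ of the path $U$ given by the lemma. Up to time $\min(T,t_\cK)$ we have $|X-y|\le C\rho$, so $y$ stays in $\cK_1$. Hence $|Y-y|\le C\rho$ as well.
\end{proof}

To remove the dependence on $T$ we need a stable minimum. A local minimum $x_*$ of $f$ is \emph{nondegenerate} if it is regular with $S=\emptyset$ and one of the following holds:
\begin{enumerate}[(i)]
\item $f$ is strongly convex near $x_*$;
\item there is a $C^3$ submanifold $\cM\ni x_*$ on which every $f_i$ is $C^2$, the Hessian of $f|_\cM$ at $x_*$ is positive definite, and
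\begin{equation}\label{eq:sharp}
G\cdot(x'-\pi(x'))\ge c\,|x'-\pi(x')|\qquad\text{for }x'\text{ near }x_*\text{ and }G\in\partial f(x'),
\end{equation}
where $\pi$ is the nearest point projection onto $\cM$.
\end{enumerate}
Case (ii) describes a minimum on an active manifold \cite{Lewis,DDJ}. It does not require $f$ to be convex near $x_*$. The following lemma is also proved in Appendix~\ref{app:lem}.

\begin{lemma}\label{lem:contr}
Suppose either that all $f_i$ are convex, $f$ is strongly convex and $\cK$ is any closed ball centered at the minimizer, or that $\cK$ is a small enough closed ball centered at a nondegenerate minimum. There are a constant $K_0$ and an integer $T_0$ such that, for all small $\kappa$, any two flows $y,y'$ of the same admissible path that stay in the doubled ball during $[s,t]$ satisfy
\[
|y(t)-y'(t)|\le e^{K_0(t-s)}|y(s)-y'(s)|.
\]
If $t-s\ge T_0$, the factor $e^{K_0(t-s)}$ can be replaced by $1/2$.
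\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume one of the following.
\begin{enumerate}[(a)]
\item Every $f_i$ is convex, $f$ is strongly convex and every point is regular. In this case set $T_\eta=\infty$.
\item Some gradient flow from $x$ visits only regular points and converges to a nondegenerate minimum. In this case set $T_\eta=e^{c/\eta}$.
\end{enumerate}
Then for all $0\le t<T_\eta$ and $0\le u\le c/\eta$,
\begin{equation}\label{eq:main}
\PP\Big(\sup_{t\le s\le t+1}|X(s)-Y(s)|>C\eta\big(\log(1/\eta)+u\big)\Big)\le e^{-u},
\end{equation}
where $c$ and $C$ do not depend on $t$.
\end{theorem}

\begin{proof}
Place the minimum at the origin. We group the windows into \emph{periods} of $T_0$ windows each. In case (b) the periods begin after an initial stretch specified below. We first find a ball $\cK$ as in Lemma~\ref{lem:contr} such that
\begin{equation}\label{eq:conf}
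\PP(X\text{ or }Y\text{ is outside }\cK\text{ at some time in a given period})\le e^{-c/\eta}
\end{equation}
for every period that starts before $T_\eta+1$.

\emph{Confinement in case (a).} Let $\gamma$ be the modulus of strong convexity. If the $G_i$ are as in \eqref{eq:Y} at a point $z$, then convexity of the $f_i$ gives
\[
p\sum_iG_i\cdot z\ge f(z)-f(0)-C\eta(1+|z|)\ge\frac\gamma2|z|^2-C\eta(1+|z|).
\]
Let $\psi(z)=\log(1+|z|^2)$. The drift of $\psi(Y)$ is at most $C$, and at most $-\gamma/4$ when $|Y|\ge1$. Its quadratic variation grows at rate at most $C\eta$. Likewise the increments of $\psi(X_n)$ are bounded by $C\eta$, and have conditional mean at most $-\gamma\eta/4$ when $|X_n|\ge1$. Put $\Psi=e^{\lambda\psi/\eta}$ with a small constant $\lambda>0$. By It\^o's and Taylor's formulas, the drift of $\Psi(Y)$ is at most $-\Psi(Y)+e^{C/\eta}$, and
\[
\E[\Psi(X_{n+1})\mid X_0,\dots,X_n]\le(1-\eta)\Psi(X_n)+\eta e^{C/\eta}.
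\]
It follows that
\begin{equation}\label{eq:mom}
\sup_n\E\Psi(X_n)+\sup_t\E\Psi(Y(t))\le e^{C/\eta}.
\end{equation}
On a period ending at time $t'$, the quantity $\Psi+(t'-t)e^{C/\eta}$ is a nonnegative supermartingale along either process. The maximal inequality now gives \eqref{eq:conf} for a ball $\cK$ of large fixed radius.

\emph{Confinement in case (b).} Let $\cK$ be as in Lemma~\ref{lem:contr}, with radius $R$ so small that all its points are regular, and put $r=Re^{-2K_0T_0}/2$. The constant path $0$ is a gradient flow. By the lemma, a gradient flow that starts a period in $B(0,r)$ stays in $B(0,R/2)$ and ends the period in $B(0,r/2)$. Choose the initial stretch to be a fixed number of windows, after which the gradient flow in (b) remains in $B(0,r/2)$.

Apply Theorem~\ref{thm:track} with $U_i(t)=pt$ and with $\rho$ a small constant. On the initial stretch, or on any one period, this $U$ is $\rho$-close to both drivers outside an event of probability $Ce^{-c/\eta}$, by the maximal forms of the Hoeffding and Gaussian tail bounds. So, with an exception of probability $e^{-c/\eta}$, both processes stay in a fixed compact set of regular points during the initial stretch and end it in $B(0,r)$. With a similar exception, a process that starts a period in $B(0,r)$ stays in $\cK$ and ends the period in $B(0,r)$. A union bound over the periods gives \eqref{eq:conf}, provided that the constant in $T_\eta$ is small enough.

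\emph{Error recursion.} Let $\rho=C\eta(\log(1/\eta)+u)$, and let $e_j$ be the value of $|X-Y|$ at the start of period $j$. Suppose that during this period both processes stay in $\cK$ and the conclusions of Lemma~\ref{lem:driver} and Theorem~\ref{thm:track} hold. Let $y$ and $y'$ be flows of the common path $U$, started from the values of $X$ and $Y$ at the start of the period. They remain within $C\rho$ of $X$ and $Y$ respectively, and hence in the doubled ball. Lemma~\ref{lem:contr} gives
\[
e_{j+1}\le\tfrac12e_j+C\rho,\qquad |X-Y|\le C(e_j+\rho)\quad\text{throughout period }j.
\]
Iterate this over the periods meeting $[t,t+1]$ and the $\lceil\log_2(1/\eta)\rceil$ periods before them. The initial error is at most the diameter of $\cK$, and it is multiplied by a factor at most $\eta$. If there are fewer periods before $t$, start from the first one. The initial error is then $0$ in case (a). In case (b), Theorem~\ref{thm:finite} bounds the error by $C\rho$ on the whole initial stretch. In all cases $|X-Y|\le C\rho$ on $[t,t+1]$, outside an event of probability
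\[
C\log(1/\eta)\big(\eta^{-C}e^{-c\rho/\eta}+e^{-c/\eta}\big).
\]
This is at most $e^{-u}$ when the constant in $\rho$ is large and $u\eta$ is small.
\end{proof}

\begin{corollary}\label{cor:weak}
In case (a), every Lipschitz function $\varphi$ satisfies
\[
\sup_{n\ge0}\big|\E\varphi(X_n)-\E\varphi(Y(n\eta))\big|\le C\operatorname{Lip}(\varphi)\,\eta\log(1/\eta).
\]
In case (b) the same holds for $n\eta<T_\eta$, with $\operatorname{Lip}(\varphi)+\|\varphi\|_\infty$ in place of $\operatorname{Lip}(\varphi)$.
\end{corollary}

\begin{proof}
Integrate \eqref{eq:main} over $u\le c/\eta$. The remaining event has probability at most $e^{-c/\eta}$. In case (a) its contribution is controlled by the Cauchy--Schwarz inequality, since \eqref{eq:mom} and Jensen's inequality bound the second moments. In case (b) it is controlled by $\|\varphi\|_\infty$.
\end{proof}

\begin{remark}
The horizon in case (b) cannot be infinite in general. As observed in \cite{FGLLL}, the diffusion eventually leaves a well in which SGD is trapped. Some condition on concave kinks is also necessary. Take $f_{1,2}(x)=-|x|\pm x/8$, batch size one and $x=0$. If \eqref{eq:sgd} uses right derivatives, it always moves to the right, whereas the solution of \eqref{eq:sde} is symmetric in law. The error at time $1$ is of order one.
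\end{remark}

\section{Examples}\label{sec:ex}

In both examples the batch size is one, each $f_i$ is strongly convex, and the processes start at the minimizer $0$. The noise is additive and nondegenerate, so \eqref{eq:sde} has a unique solution $Y$. We use the convention $\sgn0=-1$. The claims are proved in Appendix~\ref{app:ex}.

\begin{example}[The rate]\label{ex:rate}
Let $d=1$ and
\[
f_{1,2}(x)=\tfrac12x^2+|x|-\tfrac34x\pm\tfrac18x,
\]
with $\sgn x$ as the subgradient of $|x|$. Theorem~\ref{thm:main}(a) applies. Under every coupling,
\begin{equation}\label{eq:low1}
\PP\Big(\sup_{t\le1}|X(t)-Y(t)|\ge c\eta\log(1/\eta)\Big)\to1\qquad\text{as }\eta\to0.
\end{equation}
Moreover,
\begin{equation}\label{eq:low2}
\limsup_{n\to\infty}\big(\E X_n-\E Y(n\eta)\big)\ge\eta/3.
\end{equation}
Thus the rate in Theorem~\ref{thm:main} is optimal. The rate in Corollary~\ref{cor:weak} is optimal up to the logarithm, even for linear test functions.
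\end{example}

\begin{example}[The rank condition]\label{ex:rank}
Let $d=2$, write $x=(\alpha,\beta)$, and fix a small $\sigma>0$. Index four samples by $\xi\in\{\pm1\}^2$, and set
\[
f_\xi(x)=\max(|\beta|,\alpha^2)+\tfrac12|x|^2+\sigma^{3/2}\xi_1\alpha+\sigma^2\xi_2\beta .
\]
As the subgradient of the maximum take $(2\alpha,0)$ if $|\beta|<\alpha^2$, and $(0,\sgn\beta)$ otherwise. The kinks are the parabolas $\beta=\pm\alpha^2$, and \eqref{eq:hess} holds with $a_\pm=(2\alpha,\mp1)$. Every point except the origin is regular. At the origin the parabolas touch and the rank of the pair $a_\pm$ drops.

The long-run average of $\E\alpha^2$ is at least $(\frac14-C\sigma)\sigma^3\eta$ for SGD, and at most $(\frac16+\frac\sigma3)\sigma^3\eta$ for the diffusion. Here $C$ is an absolute constant. In the Wasserstein-$1$ distance,
\begin{equation}\label{eq:low3}
\limsup_{n\to\infty}\mathcal W_1\big(\mathrm{Law}(X_n),\mathrm{Law}(Y(n\eta))\big)\ge c\sqrt\eta .
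\end{equation}
Strong convexity alone therefore does not make the diffusion approximation valid at the scale of the noise.
\end{example}

\section{Conclusion}\label{sec:concl}

We have shown that the diffusion approximation of SGD does not need a continuous gradient. Under a rank condition on the kinks, which is automatic for linear models, it holds along trajectories at the optimal rate $\eta\log(1/\eta)$, and uniformly in time for strongly convex problems. Without that condition it can be wrong at leading order.

Several questions remain open. Our constants depend on the number of samples and on the angles between the kinks, and we have not tried to control this dependence. We do not know whether the logarithm in Corollary~\ref{cor:weak} is needed. Penalties with a continuum of singular directions, such as the group lasso and the nuclear norm, are not covered. Finally, for ReLU networks we assume that the trajectory is regular, and we do not determine how often this holds under random initialization.

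\appendix

\section{Proofs of the Technical Lemmas}\label{app:lem}

We use one martingale estimate repeatedly. Let $J$ be a continuous martingale on $I$ whose quadratic variation over $I$ is at most $C\eta$, and fix $\lambda>0$. Then for all $\rho>0$,
\begin{equation}\label{eq:mart}
\PP\Big(\sup_{s<t}\Big[|J_t-J_s|-\frac\lambda\eta\big(\langle J\rangle_t-\langle J\rangle_s\big)\Big]>\rho\Big)\le\frac C\eta\,e^{-c\rho/\eta}.
\end{equation}
To see this, write the increments of $J$ as those of $\eta\widetilde W(\langle J\rangle/\eta^2)$, where $\widetilde W$ is a standard Brownian motion that is needed only on $[0,C/\eta]$. For $s\in[j,j+1]$ and $t\geq s$,
\[
|\widetilde W_t-\widetilde W_s|-\lambda(t-s)\le\sup_{r\ge j}\big(|\widetilde W_r-\widetilde W_j|-\lambda(r-j)\big)+\lambda+\sup_{j\le r\le j+1}|\widetilde W_r-\widetilde W_j|.
\]
The right side has exponential tails, and a union bound over the integers $j\le C/\eta$ gives \eqref{eq:mart}.

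\begin{proof}[Proof of Lemma~\ref{lem:driver}]
By \eqref{eq:mart}, it is likely that
\[
\sqrt\eta\,|W_i(t)-W_i(s)|\le\tfrac12\kappa p\,|t-s|+\rho\qquad\text{for all }i\text{ and all }s,t\in I.
\]
By this bound and \eqref{eq:kmt}, it is also likely that all increments of $A^X-A^Y$ in $I$ are at most $C\rho$ in size. Divide $I$ into equal intervals of length between $2\rho/(\kappa p)$ and $4\rho/(\kappa p)$, and let $U$ interpolate $A^Y$ linearly between their endpoints. Then $U$ is admissible and $C\rho$-close to both drivers. Now replace $\rho$ by $\rho/C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
\emph{Step 1: a norm at $x_*$.} Put $\bar a_k=a_k(x_*)$. Let $\mathcal E$ be the finite family of all intersections of the subspaces $\bar a_k^\perp$, including $\R^d$. Write $P_E$ for the orthogonal projection onto $E$. Choose $\varepsilon\in(0,1/2)$ such that $2\sqrt\varepsilon\,|\bar a_k|<|P_E\bar a_k|$ whenever $E\in\mathcal E$ and $P_E\bar a_k\neq0$. Set
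\[
r_E=(1+\varepsilon^{\dim E})^{1/2},\qquad \nu(z)=\max_{E\in\mathcal E}r_E|P_Ez|.
\]
Then $|z|\le\nu(z)\le\sqrt2\,|z|$. Call $(E,\bar v)$ a \emph{pair} if $E\in\mathcal E$, $\bar v\in E$ and $|\bar v|=r_E$. Note that $\nu(z)$ is the maximum of $\bar v\cdot z$ over all pairs. We claim that for every pair,
\begin{equation}\label{eq:sign}
\bar v\cdot z=\nu(z)=1\ \text{ and }\ P_E\bar a_k\ne0\quad\Longrightarrow\quad(\bar v\cdot\bar a_k)(z\cdot\bar a_k)>0 .
\end{equation}
Let $j=\dim E$. The hypothesis forces $r_E|P_Ez|=\nu(z)$, and it forces $\bar v$ to be a positive multiple of $P_Ez$. Since $|z|\le r_E|P_Ez|$, we have
\[
|z-P_Ez|\le\varepsilon^{j/2}|P_Ez|.
\]
The subspace $E'=E\cap\bar a_k^\perp$ belongs to $\mathcal E$ and has dimension $j-1$, and $r_{E'}|P_{E'}z|\le r_E|P_Ez|$. The vector $P_Ez-P_{E'}z$ is parallel to $P_E\bar a_k$. Therefore
\[
|\bar a_k\cdot P_Ez|=|P_E\bar a_k|\,|P_Ez-P_{E'}z|
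\ge|P_E\bar a_k|\Big(1-\frac{r_E^2}{r_{E'}^2}\Big)^{1/2}|P_Ez|
\ge\tfrac12|P_E\bar a_k|\,\varepsilon^{(j-1)/2}|P_Ez| .
\]
By the choice of $\varepsilon$, this exceeds $|\bar a_k\cdot(z-P_Ez)|$. So $\bar a_k\cdot z$ and $\bar a_k\cdot P_Ez$ have the same nonzero sign, which proves \eqref{eq:sign}.

By compactness there is $\theta\in(0,1/5)$ such that, for every pair,
\begin{equation}\label{eq:sign2}
(\bar v\cdot\bar a_k)(z\cdot\bar a_k)\ge\theta\,\nu(z)\qquad\text{if }P_E\bar a_k\ne0\text{ and }z\in\mathcal C_{\bar v}:=\{z:\bar v\cdot z>(1-5\theta)\nu(z)\}.
\end{equation}
Select finitely many pairs for which the maximum of $\bar v\cdot z$ is at least $(1-\theta)\nu(z)$ for every $z$.

\emph{Step 2: the vector fields.} For a selected pair, let $E(x)$ be the intersection of the $a_k(x)^\perp$ over those $k$ with $P_E\bar a_k=0$. Then $E(x_*)=E$. By the rank condition, a basis chosen among these $a_k$ at $x_*$ remains a basis of their span nearby. Hence $v(x)=P_{E(x)}\bar v$ is Lipschitz near $x_*$. Extend it to $\R^d$ with a cutoff, and let $\cV$ be the set of fields so obtained. Shrink $O$ until $|v(x)-\bar v|\le\theta$ on $O$ and
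\begin{equation}\label{eq:sign3}
(v(x)\cdot a_k(x))\,(z\cdot a_k(x))\ge0\qquad\text{for all }k,\ x\in O,\ z\in\mathcal C_{\bar v}.
\end{equation}
This is possible because the first factor vanishes identically if $P_E\bar a_k=0$, while \eqref{eq:sign2} applies otherwise.

For $y\in O$ we now have $(1-2\theta)\nu(z)\le\|z\|_y\le(1+\theta)\nu(z)$. If $z\neq0$ and $v(y)\cdot z\ge(1-2\theta)\|z\|_y$, then $\bar v\cdot z\ge((1-2\theta)^2-\theta)\nu(z)$, so $z\in\mathcal C_{\bar v}$.

\emph{Step 3: monotonicity.} Let $\phi=v\cdot\nabla f_i$, which is a bounded function defined almost everywhere on $O$. For $z\in\mathcal C_{\bar v}$, \eqref{eq:hess} and \eqref{eq:sign3} give the following inequality between measures on $O\setminus S$:
\[
z\cdot\nabla\phi=((z\cdot\nabla)v)\cdot\nabla f_i+v\cdot\Lambda_iz+\sum_k(v\cdot a_k)(z\cdot a_k)\,\mu_{ik}\ge-C|z| .
\]
Mollify $\phi$ and integrate along a segment. This shows that $\phi(x)-\phi(y)\ge-C|x-y|$ whenever $x,y\in O$ are Lebesgue points of $\phi$, $x-y\in\mathcal C_{\bar v}$, and $[x,y]$ misses $S$. The last two conditions are open in $(x,y)$. The Clarke subdifferential is the convex hull of the limits of gradients taken along any fixed set of full measure \cite[Theorem 2.5.1]{Clarke}. Passing to limits and convex combinations gives \eqref{eq:mono}.
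\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
For each level $k\in[-L,L]$, define on $I$
\[
J_k(t)=\int_{\min I}^t\one_{\{H>k\}}\,\dd A_i,\qquad R_k=\sup_{s\le t}\big(J_k(s)-J_k(t)\big).
\]
We take versions that are jointly measurable and continuous in $t$. If $A=A^X$, then $R_k=0$ because the weights are nonnegative. If $A=A^Y$, then $J_k$ has drift $p\one_{\{H>k\}}$, and its quadratic variation grows at rate at most $\eta\one_{\{H>k\}}$. So \eqref{eq:mart} with $\lambda=p$ gives $\E(R_k-\rho)_+\le Ce^{-c\rho/\eta}$. By Markov's inequality, it is likely that
\begin{equation}\label{eq:draw}
\int_{-L}^L(R_k-\rho)_+\,\dd k\le\eta^2 .
\end{equation}

Two further facts hold almost surely, for all subintervals of $I$ at once. First, the stochastic Fubini theorem gives
\[
\int_s^t(H+L)\,\dd A_i=\int_{-L}^L\big(J_k(t)-J_k(s)\big)\,\dd k .
\]
Second, for almost every $k$, the increments of $J_k$ and $A_i$ agree on every interval where $H>k$. This is because a continuous martingale is constant on every interval where its quadratic variation is constant \cite[Proposition IV.1.13]{RY}. The rest of the proof is deterministic.

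Fix such a level $k$, and put
\[
F=\{r\in[s,t]:h(r)>k\},\qquad F'=\{r\in[s,t]:\dist(r,F)<\tau\}.
\]
By \eqref{eq:dom}, $H>k$ on $F'$. Each component of $F'$ has length at least $\min(\tau,t-s)$, so the number $n$ of components is at most $C/\eta$. Every component except possibly the last ends with an open interval of length $\tau$ that is disjoint from $F$. Since $\dot U_i\ge p/2$,
\[
\int_{F'}\dd U_i\ge\int_F\dd U_i+(n-1)\frac{p\tau}2=\int_F\dd U_i+2(n-1)\rho .
\]
On each component of $F'$, the increment of $J_k$ equals that of $A_i$, and so is at least that of $U_i$ minus $\rho$. On each of the at most $n+1$ complementary intervals it is at least $-R_k$. Adding these bounds gives
\[
J_k(t)-J_k(s)\ge\int_F\dd U_i+2(n-1)\rho-n\rho-(n+1)R_k
\ge\int_F\dd U_i-3\rho-\frac C\eta(R_k-\rho)_+ .
\]
Integrate over $k$ and use \eqref{eq:draw}. The result is
\[
\int_s^t(H+L)\,\dd A_i\ge\int_s^t(h+L)\,\dd U_i-6L\rho-C\eta .
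\]
The contributions of the constant $L$ to the two integrals differ by at most $L\rho$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
On the doubled ball every $f_i$ is weakly convex. Hence $\partial f=p\sum_i\partial f_i$ there, and
\[
\frac{\dd}{\dd t}|y-y'|^2\le2K_0|y-y'|^2,
\]
which is the first claim. For the second, write
\[
\sum_i\dot U_if_i=(1-\kappa)f+\sum_i\big(\dot U_i-(1-\kappa)p\big)f_i .
\]
The coefficients in the last sum lie in $[0,2\kappa p]$. If $f$ is $\gamma$-strongly convex and $\kappa$ is small, the weighted objective is therefore $\gamma/2$-strongly convex, and flows contract at rate $\gamma/2$. When the $f_i$ are convex, this rate does not depend on $\cK$.

It remains to treat case (ii). By \eqref{eq:sharp}, the distance from a flow to $\cM$ decreases at rate at least $c-C\kappa>0$ as long as it is positive. So both flows reach $\cM$ within a bounded time and stay on it. From then on $\dot y$ is tangent to $\cM$ almost everywhere. By the subgradient inequality for weakly convex functions, the tangential part of any element of $\partial f_i(y)$ is the gradient of $f_i|_\cM$. Thus both flows solve
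\[
\dot y=-\sum_i\dot U_i\,\nabla(f_i|_\cM)(y).
\]
Take a chart of $\cM$ that is isometric at $x_*$. If the ball and $\kappa$ are small, the Jacobian of the right side is close to minus the Hessian of $f|_\cM$ at $x_*$. The flows then contract exponentially in the chart. Together with the first claim, this gives $|y(t)-y'(t)|\le Ce^{-c(t-s)}|y(s)-y'(s)|$, and we choose $T_0$ accordingly.
\end{proof}

\section{Proof of the Tracking Estimate}\label{app:track}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
\emph{Step 1: localization.} Around each point of $\cK$ take a ball $O$ as in Lemma~\ref{lem:norm}, of radius at most $1/2$. If $S\ne\emptyset$, use Definition~\ref{def:reg}(3) and upper semicontinuity to shrink $O$ so that $g$ has bounded second derivatives and
\[
\nabla g(x')\cdot p\sum_iG_i\le-c\qquad\text{for all }x'\in O,\ G_i\in\conv\partial f_i(O).
\]
Keep a finite subcover. There is $r_0>0$ such that for every $q\in\cK$, the ball $B(q,r_0)$ lies in one of the chosen balls $O$. Only finitely many vector fields $v$ occur.

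In all integrals, set $G_i$ to zero when $Y(t)$, respectively $X_n$, is at distance more than $1$ from $\cK$. This makes the integrands bounded, and changes nothing while $V$ lies in one of the balls $O$. At such times $G_i(t)$ is a convex combination of subgradients of $f_i$ at points within $C\eta$ of $V(t)$.

\emph{Step 2: three likely events.} Let $A$ be the driver of $V$. First, it is likely that
\begin{equation}\label{eq:E1}
\Big|\sum_i\int_s^tG_i\,(\dd A_i-p\,\dd r)\Big|\le\kappa(t-s)+\rho\qquad\text{for all }s<t\text{ in }I.
\end{equation}
For $Y$ this follows from \eqref{eq:mart}. For $X$, apply Azuma's inequality to each pair of iterates. If they are $j$ steps apart, the failure probability is at most $C\exp(-c(\kappa j\eta+\rho)^2/(j\eta^2))\le Ce^{-c\rho/\eta}$. There are $\mathcal O(\eta^{-2})$ pairs, and interpolation costs $\mathcal O(\eta)$.

While $V$ stays in a ball $O$, \eqref{eq:E1} implies
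\begin{equation}\label{eq:speed}
|V(t)-V(s)|\le C(t-s)+\rho .
\end{equation}
If $S\neq\emptyset$ and $\kappa$ is small, the mean value theorem also gives
\begin{equation}\label{eq:cross}
g(V(t))-g(V(s))\ge c(t-s)-C\rho .
\end{equation}
Flows of admissible paths satisfy the same two bounds without the terms in $\rho$.

Second, put a grid of mesh $\rho$ on $I$, and let $\bar V(r)$ be the value of $V$ at the last grid point not after $r$. It is likely that for every field $v$,
\begin{equation}\label{eq:E2}
\Big|\int_s^t\big(v(V)-v(\bar V)\big)\cdot\dd V\Big|\le C\rho
\end{equation}
whenever $s<t$ are grid points and $V$ stays in a ball $O$ between them. Indeed, the integrand is then $\mathcal O(\rho)$ by \eqref{eq:speed}. This settles the case of $X$ and the drift part for $Y$. For the martingale part, apply \eqref{eq:mart} with $\lambda=1$ on all of $I$, and note that the quadratic variation over $[s,t]$ is at most $C\eta\rho^2$.

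Third, it is likely that the conclusion of Lemma~\ref{lem:int} holds for each of the processes $H=v(V)\cdot G_i$. We choose $L$ so that $L-1$ bounds these processes, and also the corresponding quantities for flows in the balls $O$.

From now on we work on the intersection of these events, and fix $U$ and $y$. Put $Z=V-y$, and inside a given ball $O$ write $\|Z(t)\|=\|Z(t)\|_{y(t)}$.

\emph{Step 3: a barrier.} We claim that there are constants $t_*,c_1,C_1,C_2>0$ with the following property. Let $C_2\rho\le D\le c_1$. Consider a time interval of length at most $t_*$ on which both paths stay in $B(q,r_0/2)$, where $B(q,r_0)\subset O$. Suppose that on this interval
\begin{equation}\label{eq:avoid}
\|Z(r)\|\le D\quad\Longrightarrow\quad\dist\big([V(r),y(r)],S\big)>C_1\rho .
\end{equation}
If $\|Z\|\le D/2$ at the start of the interval, then $\|Z\|<D$ throughout.

Suppose not, and let $t$ be the first time at which $\|Z\|=D$. Choose $v\in\cV$ with $v(y(t))\cdot Z(t)=D$. Let $s$ be the last time before $t$ at which $v(y)\cdot Z=(1-\theta)D$. On $[s,t]$ we have
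\[
(1-\theta)D\le v(y)\cdot Z\le\|Z\|\le D .
\]
Take $r,r'\in[s,t]$ with $|r-r'|\le\tau$, and a point $x'$ within $C\eta$ of $V(r')$. Then $y(r)=y(r')+\mathcal O(\rho)$ and $x'-y(r)=Z(r')+\mathcal O(\rho)$. Hence
\[
v(y(r))\cdot(x'-y(r))\ge(1-\theta)D-C\rho,\qquad\|x'-y(r)\|_{y(r)}\le D+C\rho .
\]
If $C_1$ is large, \eqref{eq:avoid} shows that $[x',y(r)]$ misses $S$. If $C_2$ is large, Lemma~\ref{lem:norm} then applies to the points $x'$ and $y(r)$. Taking convex combinations over $x'$, and using $v(x')=v(V(r'))+\mathcal O(\eta)$, we obtain
\[
v(V(r'))\cdot G_i(r')\ge v(y(r))\cdot G_i'(r)-CD=:h(r).
\]
This is \eqref{eq:dom}, and $|h|\le L$ if $c_1$ is small.

Let $s_0<\dots<s_n$ be the grid points in $[s,t]$. There are at least two when $C_2$ is large, because by \eqref{eq:speed} the quantity $v(y)\cdot Z$ changes by at most $C\rho$ in time $2\rho$. Apply Lemma~\ref{lem:int} on $[s_0,s_n]$ and sum over $i$. In view of \eqref{eq:driven}, this gives
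\begin{equation}\label{eq:key}
\int_{s_0}^{s_n}v(V)\cdot\dd V-\int_{s_0}^{s_n}v(y)\cdot\dd y\le C\rho+CDt_* .
\end{equation}
Use a subscript $j$ for values at time $s_j$. Both paths move by $\mathcal O(\rho)$ between consecutive grid points, and $|Z_j|\le CD$. Therefore
\begin{align*}
v(y_{j+1})\cdot Z_{j+1}-v(y_j)\cdot Z_j
&=v(y_j)\cdot(V_{j+1}-V_j)-v(y_j)\cdot(y_{j+1}-y_j)+\mathcal O(D\rho)\\
&=v(V_j)\cdot(V_{j+1}-V_j)-\int_{s_j}^{s_{j+1}}v(y)\cdot\dd y+\mathcal O(D\rho).
\end{align*}
Sum over $j$, and use $n\rho\le t_*$ together with \eqref{eq:E2} and \eqref{eq:key}. The end pieces $[s,s_0]$ and $[s_n,t]$ contribute $\mathcal O(\rho)$. We arrive at
\[
\theta D=v(y(t))\cdot Z(t)-v(y(s))\cdot Z(s)\le C\rho+CDt_*,
\]
where $C$ does not depend on $C_2$ or $t_*$. This is impossible when $C_2$ is large and $t_*$ is small, which proves the claim.

\emph{Step 4: one short interval.} Suppose that at some time one of the two paths is at a point $q\in\cK$, and that $e:=|Z|+\rho$ is small at that time. We show that $|Z|\le Ce$ for the next $t_*$ units of time within $I$. After decreasing $t_*$, \eqref{eq:speed} keeps both paths in $B(q,r_0/2)$ during this time. Let $D$ be a large constant multiple of $e$. If $S=\emptyset$, Step 3 applies directly.

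Suppose that $S=\{g=0\}$. If $g(V)$ and $g(y)$ have the same sign and absolute values at least $D$, then on the $C_1\rho$-neighborhood of $[V,y]$,
\begin{equation}\label{eq:side}
|g|\ge D-C|Z|^2-CC_1\rho .
\end{equation}
The right side is positive when $|Z|$ is at most a fixed multiple of $D$ and $e$ is small enough.

Let $t_a$ be the first time in the interval at which $\max(g(V),g(y))\ge-D$, or the end of the interval if there is no such time. Up to $t_a$, Step 3 and \eqref{eq:side} give $\|Z\|\le D$. If $t_a$ is not the end of the interval, both values of $g$ are therefore at least $-CD$ at time $t_a$. By \eqref{eq:cross}, both are at least $D$ from time $t_b=t_a+CD$ onward. Between $t_a$ and $t_b$, \eqref{eq:speed} gives $\|Z\|\le C_3D$ for some constant $C_3\geq1$. After $t_b$, apply Step 3 with the barrier $2C_3D$, using \eqref{eq:side} again to verify \eqref{eq:avoid}. Thus $|Z|\le Ce$ on the whole interval.

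\emph{Step 5: iteration.} Cover $[t_0,t_1]$ by at most $2T/t_*+1$ consecutive intervals of length at most $t_*$. Since $Z(t_0)=0$, Step 4 and induction give $|Z|\le C^{2T/t_*+1}\rho$. The smallness required in Step 4 holds at every stage when $\rho\le c$.
\end{proof}

\section{Computations for the Examples}\label{app:ex}

For SGD, $\langle\cdot\rangle$ denotes the limit of the time averages of expectations, along a subsequence on which the finitely many averages used below converge. For the diffusion, the noise is additive and $f$ is strongly convex. Two solutions with the same noise therefore approach each other exponentially fast, and $Y(t)$ converges to its stationary law in the Wasserstein-$2$ distance.

\paragraph{Example~\ref{ex:rate}.}
With i.i.d.\ random signs $\xi_n$, the iteration is
\[
X_{n+1}=(1-\eta)X_n-\eta\big(\sgn X_n-\tfrac34+\tfrac18\xi_n\big).
\]
It preserves the interval $[-3\eta/8,15\eta/8]$. In particular $X(t)$ has speed at most $2$.

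For \eqref{eq:low1} we use the argument of Erd\H{o}s and R\'enyi \cite{ER}. Let $\ell=c\eta\log(1/\eta)$. Over an interval of length $\ell$, the noise term of $Y$ is Gaussian with variance $\eta\ell/64$. If $c$ is small, it exceeds $7\ell$ with probability at least $\sqrt\eta$. With probability tending to one, this happens on at least one of $\lfloor1/\ell\rfloor$ disjoint intervals in $[0,1]$. If $|Y|$ exceeds $1$ on that interval, the error exceeds $1/2$. Otherwise the drift of $Y$ is bounded by $3$ there, so $Y$ moves by at least $4\ell$ while $X$ moves by at most $2\ell$. In both cases $\sup_{t\le1}|X-Y|\ge\ell$.

For \eqref{eq:low2}, averaging the increments of $X_n$ gives $\langle\sgn X\rangle=\frac34+\mathcal O(\eta)$. Hence
\[
\langle\one_{\{X\le0\}}\rangle=\tfrac18+\mathcal O(\eta),\qquad\big\langle(\sgn X-\tfrac34)^2\big\rangle=\tfrac7{16}+\mathcal O(\eta).
\]
Write $X_-=\max(-X,0)$. Averaging the increments of $X_n^2$ gives
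\[
\big\langle\tfrac14X+2X_-\big\rangle=\big\langle X(\sgn X-\tfrac34)\big\rangle\ge\tfrac7{32}\eta-C\eta^2 .
\]
Since $X_-\le\frac38\eta\one_{\{X\le0\}}$, we have $\langle2X_-\rangle\le\frac3{32}\eta+C\eta^2$. Thus $\langle X\rangle\ge\eta/2-C\eta^2$.

The stationary density of $Y$ is proportional to $e^{-128f/\eta}$. Conditioned to be positive, this law is stochastically dominated by the exponential law of rate $32/\eta$. Its mean is therefore at most $\eta/32$, and \eqref{eq:low2} follows.

\paragraph{Example~\ref{ex:rank}.}
Put $\chi=\one_{\{|\beta|<\alpha^2\}}$ and $r=\alpha/(\sigma^{3/2}\sqrt\eta)$. For SGD,
\[
r_{n+1}=\big(1-\eta(1+2\chi_n)\big)r_n-\sqrt\eta\,\xi_{1,n}.
\]
The factor multiplying $r_n$ lies in $[0,1-\eta]$, so $\E r_n^4$ is bounded by an absolute constant. Averaging the increments of $r_n^2$ gives
\begin{equation}\label{eq:vir}
2\big\langle(1+2\chi)r^2\big\rangle\ge1 .
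\end{equation}
Given $X_n$ and $\alpha_{n+1}$, the coordinate $\beta_{n+1}$ takes two equally likely values at distance $2\sigma^2\eta$. Both can lie in $(-\alpha_{n+1}^2,\alpha_{n+1}^2)$ only if $\alpha_{n+1}^2>\sigma^2\eta$, that is, only if $r_{n+1}^2>1/\sigma$. Hence
\[
\langle\chi r^2\rangle\le\tfrac12\langle r^2\rangle+\sigma\langle r^4\rangle .
\]
With \eqref{eq:vir}, this gives $\langle r^2\rangle\ge\frac14-C\sigma$.

For the stationary diffusion, It\^o's formula applied to $r^2$ and $\beta^2$ gives
\[
2\,\E\big[(1+2\chi)r^2\big]=1,\qquad2\,\E\big[\beta^2+(1-\chi)|\beta|\big]=\sigma^4\eta .
\]
Since $(1-\chi)\alpha^2\le(1-\chi)|\beta|$, the second identity implies $\E[(1-\chi)r^2]\le\sigma/2$. The first then gives
\[
6\,\E r^2=1+4\,\E\big[(1-\chi)r^2\big]\le1+2\sigma .
\]
This proves the two bounds on the second moment.

Finally, $\langle\min(r^2,R^2)\rangle\ge\langle r^2\rangle-C/R^2$. For a large fixed $R$ and a small fixed $\sigma$, the long-run averages of $\min(r^2,R^2)$ for the two processes therefore differ by at least $1/24$. As a function of $x$, this observable has Lipschitz constant $2R/(\sigma^{3/2}\sqrt\eta)$, which yields \eqref{eq:low3}.

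\end{document}
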